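\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,fullpage}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\lo}{\underline{\sigma}}
\newcommand{\hi}{\overline{\sigma}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{Sharp Bounds for Standard Errors with Overlapping Data Sources and Bounded Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive sharp bounds on the standard error of a parameter estimated from moments whose covariances are partly known. Cha, Sasaki, and Tan (2026) give explicit bounds when only the variances are known. We extend their theorem to overlapping data sources. If the known covariances form a chordal graph, then the best-case and worst-case variances are extrema of one explicit rational function of scalar weights, one per source. Chordality is also necessary: on every other graph, each formula can miss the sharp bound by an arbitrarily large factor. We then extend the theorem to correlations restricted to a common interval. For any number of moments, we characterize by explicit inequalities when the best-case standard error is zero, and we obtain its value in closed form when the correlations are only bounded from below.
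\end{abstract}

\section{Introduction}\label{sec:intro}

Empirical work often draws its moments from several data sources, each of which reveals part of their joint sampling distribution. A survey may be linked to tax records, and the tax records to firm accounts, with no link between the survey and the firms. A rotating panel reveals the covariances of nearby waves but not of distant ones. In other cases the researcher can estimate no covariance but is prepared to rule out very strong correlations. The standard error of an estimator that combines such moments is then identified only up to an interval.

When only the variances are known, \citet{CPM} find the upper end of this interval, and \citet{Vohra} develops their worst-case approach further. \citet[Theorem 3.1]{CST} find the lower end. Their bounds are the triangle inequality and its reverse, and the lower bound is zero exactly when the contributions of the moments are the side lengths of a polygon. This polygon condition also appears in the study of correlation matrices \citep{DP} and of joint mixability \citep{WPY}.

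With more information, formulas have been available only in special cases. The two papers just described cover disjoint blocks of moments and turn to semidefinite programming for general patterns. For bounded correlations, \citet[Section 4]{CST} solve the case of two moments and determine, for three moments, when a lower limit on the correlations permits a zero standard error. \citet{KLW} answer the same question for any number of nonpositively correlated variables.

We make two contributions, each of which contains the theorem of \citet{CST} as a special case. The first concerns known covariances. One can allocate the loadings of the estimator among overlapping sources and apply the two triangle inequalities to the pieces. We prove that optimizing over allocations gives the sharp bounds for all covariances and loadings if and only if the graph of known covariances is chordal. The optimization reduces to a choice of one scalar weight per source. Positive weights give the worst case, and weights that are negative for all sources but one give the best case.

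The second contribution concerns correlations restricted to an interval $[-\gamma,\rho]$. We give an exact variational formula for the best case with no semidefinite constraint, and explicit inequalities that replace the polygon condition. For $\rho=1$ we obtain the best case in closed form for every $\gamma$ and any number of moments.

Several ingredients come from other fields. Chordal graphs govern the existence of positive semidefinite completions \citep{GJSW} and the decomposition of sparse positive semidefinite matrices \citep{AHMR}. We use the elimination argument that underlies this theory \citep{Rose}, applied to an indefinite matrix. Our upper bound has the form of the overlapping group norm of \citet{JOV}, and its weighted version is the covariance intersection rule of \citet{JU}. \citet{BS} prove a related identity between the maximum reach of a hinged chain and a shortest path. Finally, when $1/\gamma$ is an integer and $\rho=1$, our feasible set is that of the relaxation of \citet{FJ} for graph partitioning.

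Section \ref{sec:framework} sets up the problem. Section \ref{sec:overlap} treats known covariances and Section \ref{sec:bounded} treats bounded correlations. Section \ref{sec:illustration} gives numerical illustrations, and Section \ref{sec:summary} closes. The appendix contains the proofs.

\section{The Framework}\label{sec:framework}

We work in the setting of \citet{CST}. An estimator of a scalar $\varphi(\theta)$ is built from $p$ empirical moments $\hat\mu$ and satisfies
\begin{equation}\label{eq:frame}
\varphi(\hat\theta)-\varphi(\theta)=\ell'(\hat\mu-\mu)+o_p(n^{-1/2}),
\qquad \sqrt n(\hat\mu-\mu)\overset{d}{\to}N(0,\Sigma).
\end{equation}
Its asymptotic standard deviation is $\sigma=\|\ell\|_\Sigma$, where $\|x\|_\Sigma=(x'\Sigma x)^{1/2}$. The sharp bounds $\lo$ and $\hi$ are the minimum and the maximum of $\|\ell\|_{\tilde\Sigma}$ over all $\tilde\Sigma\succeq0$ compatible with the researcher's information. Write $z_j=|\ell_j|\Sigma_{jj}^{1/2}$ and $x_+=\max\{x,0\}$. If only the diagonal of $\Sigma$ is known, then \citet[Theorem 3.1]{CST} show that
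\begin{equation}\label{eq:cst}
\lo=\max_m\Big(z_m-\sum_{j\ne m}z_j\Big)_+
\qquad\text{and}\qquad
\hi=\sum_{j=1}^p z_j .
\end{equation}

More generally, suppose that $\Sigma_{ij}$ is known for $(i,j)$ in a symmetric set $\cI$ that contains the diagonal. A \emph{completion} is a positive semidefinite matrix that agrees with $\Sigma$ on $\cI$. Let $\cG$ be the graph on $\{1,\dots,p\}$ that joins $i\neq j$ when $(i,j)\in\cI$, and let $C_1,\dots,C_K$ be its maximal cliques. We call them \emph{sources}, since they are the maximal groups of moments with a known covariance matrix. The graph is \emph{chordal} if every cycle of length at least four has a chord.

\begin{example}
Suppose that data sets are linked in pairs, and that each link reveals all covariances between the moments of its two data sets. If the links form a tree or a forest, then $\cG$ is chordal. With no links, the information is block diagonal. $\blacktriangle$
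\end{example}

\begin{example}
Let $\hat\mu_j$ come from wave $j$ of a rotating panel, so that $\Sigma_{ij}$ is estimable when $|i-j|\le h$. This graph is chordal for every $h$. Its sources are the windows of $h+1$ consecutive waves. $\blacktriangle$
\end{example}

\section{Explicit Sharp Bounds with Overlapping Sources}\label{sec:overlap}

A \emph{split} of $\ell$ is a list $a=(a_1,\dots,a_K)$ of vectors in $\mathbb R^p$ such that $a_k$ vanishes outside $C_k$ and $\sum_k a_k=\ell$. Each $\|a_k\|_\Sigma$ depends only on known entries. With $a$ ranging over the splits of $\ell$, define
\begin{equation}\label{eq:LU}
L=\max_m\,\sup_a\Big(\|a_m\|_\Sigma-\sum_{k\ne m}\|a_k\|_\Sigma\Big)_+
\qquad\text{and}\qquad
U=\inf_a\sum_{k=1}^K\|a_k\|_\Sigma .
\end{equation}
If the block of $\Sigma$ on $C_k$ is nonsingular, let $J_k$ be its inverse, padded with zeros to size $p\times p$, and put
\[
J(w)=\sum_{k=1}^K w_kJ_k .
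\]
Among the vectors $w\in\mathbb R^K$ with $\sum_kw_k=1$, let $W_+$ consist of those with all entries positive. Let $W_-$ consist of those with one entry positive and all others negative.

\begin{thm}\label{thm:main}
If $\cG$ is chordal, then $\lo=L$ and $\hi=U$ for every $\Sigma\succeq0$ and every $\ell$. If, in addition, the covariance matrix of each source is nonsingular, then $J(w)$ is invertible for all $w\in W_-\cup W_+$, and
\begin{equation}\label{eq:weights}
\lo^2=\sup_{w\in W_-}\ell'J(w)^{-1}\ell
\qquad\text{and}\qquad
\hi^2=\inf_{w\in W_+}\ell'J(w)^{-1}\ell .
\end{equation}
\end{thm}

\noindent See Appendix \ref{app:main} for the proof.

If $\cG$ has no edges, then the only split is the one into coordinates, and \eqref{eq:LU} becomes \eqref{eq:cst}. The split is also unique for disjoint sources, where the upper bound is due to \citet{CPM}. The lower bound with overlapping sources is the main new part of Theorem \ref{thm:main}. It shows that exact cancellation is possible if and only if the polygon condition holds for every split.

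Formula \eqref{eq:weights} has $K-1$ free variables, however many moments there are. With two sources it is a search on a line. The extrema need not be attained, but every $w\in W_-$ gives a valid lower bound on $\sigma^2$ and every $w\in W_+$ a valid upper bound. An imprecise search therefore errs on the conservative side.

The next theorem shows that the class of graphs in Theorem \ref{thm:main} cannot be enlarged for either bound, even if one accepts a loss of a constant factor.

\begin{thm}\label{thm:converse}
For every graph, $L\le\lo\le\hi\le U$. If $\cG$ is not chordal, then for every $\varepsilon>0$ there are $\Sigma\succ0$ and $\ell$ with $L<\varepsilon\lo$, and there are $\Sigma\succ0$ and $\ell$ with $\hi<\varepsilon U$.
\end{thm}

\noindent See Appendix \ref{app:converse} for the proof.

In practice the bounds are evaluated at estimates.

\begin{asm}\label{asm:est}
$\Sigma\succ0$, $\hat\ell\overset{p}{\to}\ell$, and $\hat\Sigma_{ij}=\hat\Sigma_{ji}\overset{p}{\to}\Sigma_{ij}$ for every $(i,j)\in\cI$.
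\end{asm}

\begin{prop}\label{prop:consistent}
Let $\cG$ be chordal. Under Assumption \ref{asm:est}, the sample analogues of the two expressions in \eqref{eq:weights} converge in probability to $\lo^2$ and $\hi^2$.
\end{prop}

\noindent See Appendix \ref{app:consistent} for the proof. An entry shared by several sources must be given the same estimate in all of them.

\section{Bounded Correlations and Exact Cancellation}\label{sec:bounded}

We now let the information consist of the variances and of inequalities. As in \citet[Section 4]{CST}, write $\sigma^2=z'Tz$, where $T_{ij}$ is the asymptotic correlation of $\ell_i\hat\mu_i$ and $\ell_j\hat\mu_j$. We omit moments with $z_j=0$ and order the rest so that $z_1\ge\dots\ge z_p>0$. For given $\gamma\in(0,1]$ and $\rho\in[0,1]$, the researcher knows that
\begin{equation}\label{eq:box}
-\gamma\le T_{ij}\le\rho\qquad\text{for all }i\ne j .
\end{equation}
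The case $\gamma=\rho=1$ is that of \eqref{eq:cst}. Setting all correlations to $\rho$ is feasible, so
\[
\hi^2=(1-\rho)\sum_jz_j^2+\rho\Big(\sum_jz_j\Big)^2 .
\]
The lower bound is harder, because setting all correlations to $-\gamma$ violates positive semidefiniteness once $(p-1)\gamma>1$.

\subsection{Two-Sided Restrictions}

For a set $A$ of moments, write $Z_A=\sum_{j\in A}z_j$ and $Q_A=\sum_{j\in A}z_j^2$. An \emph{ordered partition} $(A,M,B)$ divides $\{1,\dots,p\}$ into an initial segment $A$, a middle segment $M$, and a final segment $B$, any of which may be empty.

\begin{thm}\label{thm:two}
Under \eqref{eq:box}, the following statements hold.

\noindent(i) The sharp lower bound satisfies
\begin{equation}\label{eq:value}
\lo^2=\max_{v\in\mathbb R^p_+}\bigg\{\sum_j(z_j^2-v_j^2)
-\sum_{i\ne j}\Big[\gamma(z_iz_j-v_iv_j)_++\rho(v_iv_j-z_iz_j)_+\Big]\bigg\}.
\end{equation}
(ii) We have $\lo=0$ if and only if every ordered partition satisfies
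\begin{equation}\label{eq:EG}
(1+\gamma)Q_A-\gamma Z_A(Z_A+Z_M)\ \le\ (1-\rho)Q_B+\rho Z_B(Z_B+Z_M).
\end{equation}
\end{thm}

\noindent See Appendix \ref{app:two} for the proof.

The inequalities \eqref{eq:EG} are analogous to the conditions of \citet{EG} for degree sequences of graphs. Their necessity follows from \eqref{eq:box} and the equation $Tz=0$ alone. The content of part (ii) is that positive semidefiniteness adds no further condition. For $A=\{1\}$ and $M=\emptyset$, inequality \eqref{eq:EG} is the polygon condition when $(\gamma,\rho)=(1,1)$. When $(\gamma,\rho)=(1,0)$, it is the condition $z_1^2\le\sum_{j>1}z_j^2$ of \citet[Theorem 2]{KLW}.

Part (ii) also gives a breakdown value for sensitivity analysis. If $p\ge3$ and all correlations are at most $q\in(0,1]$ in absolute value, then a zero standard error is feasible if and only if
\begin{equation}\label{eq:breakdown}
q\ \ge\ \max_{(A,M,B):\,A\ne\emptyset}\
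\frac{Q_A-Q_B}{Z_A^2-Q_A+Z_B^2-Q_B+Z_M(Z_A+Z_B)} .
\end{equation}

\subsection{A Closed Form under a Lower Limit}

When $\rho=1$, the lower bound requires no optimization. Let $d=\lceil1/\gamma\rceil$, set $z_j=0$ for $j>p$, and write $R_i=\sum_{j>i}z_j$. For $i=0,\dots,d-1$, define
\begin{align*}
\gamma_i&=\frac{\gamma}{1-i\gamma},
&H_i&=\bigg[(1+\gamma_i)\sum_{j=i+1}^dz_j^2-\gamma_i\Big(\sum_{j=i+1}^dz_j\Big)^2\bigg]^{1/2},\\
c_i&=z_{i+1}-\gamma_iR_{i+1},
&F_i&=(H_i-R_d)_+ .
\end{align*}

\begin{thm}\label{thm:floor}
Let $\rho=1$. There is an index $r\in\{0,\dots,d-1\}$ with $c_r\le\gamma_rF_r$. For the smallest such index,
\begin{equation}\label{eq:floor}
\lo^2=(1+\gamma)\bigg(\sum_{i=0}^{r-1}\frac{c_i^2}{1+\gamma_i}+\frac{F_r^2}{1+\gamma_r}\bigg).
\end{equation}
In particular, $\lo=0$ if and only if $z_1\le\gamma R_1$ and $H_0\le R_d$.
\end{thm}

\noindent See Appendix \ref{app:floor} for the proof.

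For $\gamma=1$ we have $d=1$ and $r=0$, so $\lo=(z_1-\sum_{j>1}z_j)_+$, as in \eqref{eq:cst}. In general, the best case gives each of the $r$ largest contributions the correlation $-\gamma$ with every other moment. If $F_r>0$, then moments $r+1,\dots,d$ also have correlation $-\gamma$ with each other, and all remaining moments move together to offset them.

Since $\|x\|_T\le\sum_j|x_j|$ for every correlation matrix $T$, replacing $z$ by an estimate $\hat z$ changes $\lo$ and $\hi$ by at most $\sum_j|\hat z_j-z_j|$. The sample analogues of \eqref{eq:value} and \eqref{eq:floor} are therefore consistent whenever $\hat z$ is.

\subsection{Restrictions within Overlapping Sources}

Inequalities can also be imposed within the sources of Section \ref{sec:overlap}. The split can then be chosen once for all admissible values of the restricted entries.

\begin{prop}\label{prop:convex}
Let $\cG$ be chordal, and let $\mathcal K$ be a nonempty compact convex set of positive semidefinite matrices. If the researcher knows only that $\Sigma$ agrees on $\cI$ with some $V\in\mathcal K$, then
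\[
\lo=\max_m\,\sup_a\,\min_{V\in\mathcal K}\Big(\|a_m\|_V-\sum_{k\ne m}\|a_k\|_V\Big)_+
\qquad\text{and}\qquad
\hi=\inf_a\,\max_{V\in\mathcal K}\sum_k\|a_k\|_V .
\]
\end{prop}

\noindent See Appendix \ref{app:convex} for the proof.

\section{Numerical Illustrations}\label{sec:illustration}

\subsection{Overlapping Sources}

Take four moments with unit variances and $\ell=(1,2,2,1)'$. From the variances alone, \eqref{eq:cst} gives $\sigma\in[0,6]$. Suppose that consecutive moments are also known to be uncorrelated. The sources are $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$, and
\[
\ell'J(w)^{-1}\ell=\frac1{w_1}+\frac4{w_1+w_2}+\frac4{w_2+w_3}+\frac1{w_3}.
\]
This equals $2$ at $w=(-1,3,-1)$ and $18$ at $w=(1/3,1/3,1/3)$. The two values are attained when the pairs $(1,3)$ and $(2,4)$ both have correlation $-1$ or both have correlation $1$, and the pair $(1,4)$ is uncorrelated. The sharp interval is thus $[\sqrt2,3\sqrt2]\approx[1.41,4.24]$. Intersecting the bounds from all partitions into disjoint known blocks gives only $[2\sqrt2-2,2\sqrt5]\approx[0.83,4.47]$.

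\subsection{Bounded Correlations}

For $z=(5,3,3,1,1)'$, the lower bound in \eqref{eq:cst} is zero. Theorem \ref{thm:floor} shows that it becomes positive exactly when $\gamma<5/8$, and gives the following values.
\begin{center}
\begin{tabular}{lcccc}\toprule
$\gamma$ & $5/8$ & $1/2$ & $2/5$ & $1/4$\\ \midrule
$(d,r)$ & $(2,0)$ & $(2,1)$ & $(3,1)$ & $(4,3)$\\
$\lo$ & $0$ & $1$ & $1.85$ & $3.74$\\ \bottomrule
\end{tabular}
\end{center}
An upper limit on the correlations can also raise the lower bound. For $z=(3,3,1,1)'$ and $\rho=1$, exact cancellation requires $\gamma\ge7/9$. Under $|T_{ij}|\le q$, formula \eqref{eq:breakdown} requires $q\ge4/5$, because the two small contributions can no longer move together perfectly.

\section{Summary and Discussion}\label{sec:summary}

We have extended the sharp bounds of \citet{CST} to two kinds of partial covariance information. For known entries, the triangle inequality and its reverse remain sharp precisely on chordal graphs, and both bounds can be computed from a weighted sum of the sources' precision matrices. For correlations in a common interval, explicit inequalities decide whether exact cancellation is possible, and a lower limit alone leads to a closed form.

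Formulas \eqref{eq:weights} and \eqref{eq:value} still involve an optimization, and we do not have a closed form for the positive lower bound when $\rho<1$. For patterns that are not chordal, and for general correlation limits that vary across pairs, our formulas give valid outer bounds. Semidefinite programming remains the method for obtaining sharp bounds in those cases.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\mathcal Y$ be the space of symmetric matrices that vanish outside $\cI$. Call $Y\in\mathcal Y$ \emph{generic} if all its principal minors are nonzero. Each principal minor is a polynomial on $\mathcal Y$ that is nonzero at the identity, so generic matrices are dense in $\mathcal Y$. The first lemma turns a dual certificate of the semidefinite program into a split.

\begin{lem}\label{lem:split}
Let $\cG$ be chordal and let $Y\in\mathcal Y$ be generic.

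\noindent(i) If $Y\succ\ell\ell'$, there is a split of $\ell$ with $\sum_k\|a_k\|_V\le\tr(YV)^{1/2}$ for all $V\succeq0$.

\noindent(ii) If $Y\prec\ell\ell'$, there are a split of $\ell$ and an index $m$ such that
$\|a_m\|_V-\sum_{k\ne m}\|a_k\|_V\ge\tr(YV)^{1/2}$ for all $V\succeq0$ with $\tr(YV)>0$.
\end{lem}

\begin{proof}
Every chordal graph has a vertex $j$ whose neighbors form a clique \citep{Dirac}. The $j$th column $y$ of $Y$ is then supported on a clique, so $Y-yy'/Y_{jj}\in\mathcal Y$. This matrix vanishes in row and column $j$. Its remaining block is a Schur complement, whose principal minors are principal minors of $Y$ divided by $Y_{jj}$, and hence nonzero. Deleting $j$ leaves a chordal graph. By induction,
\[
Y=\sum_{j=1}^p\epsilon_jb_jb_j'=BEB',\qquad E=\operatorname{diag}(\epsilon_1,\dots,\epsilon_p),
\]
where $\epsilon_j=\pm1$ and each column $b_j$ of $B$ is supported on a clique. Since $Y$ is invertible, so is $B$. Put $\beta=B^{-1}\ell$. Assign each vector $\beta_jb_j$ to one source containing its support, and let $a_k$ be the sum of the vectors assigned to $C_k$. This is a split of $\ell$.

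(i) Here $E\succ\beta\beta'$, so $E=I$ and $\beta'\beta<1$. By the triangle and Cauchy--Schwarz inequalities,
\[
\sum_k\|a_k\|_V\le\sum_j|\beta_j|\,\|b_j\|_V\le\Big(\sum_j\|b_j\|_V^2\Big)^{1/2}=\tr(YV)^{1/2}.
\]

(ii) Here $\beta\beta'-E\succ0$. Thus $E$ is negative definite on $\beta^\perp$, and at most one $\epsilon_j$ is positive. If none is, then $\tr(YV)\le0$ for all $V\succeq0$ and there is nothing to prove. Otherwise relabel so that $\epsilon_1=1$. Then $\det(-E)=-1$, and
\[
0<\det(\beta\beta'-E)=\det(-E)(1-\beta'E\beta)=\beta_1^2-\sum_{j>1}\beta_j^2-1 .
\]
Let $t=\tr(YV)^{1/2}$, so that $\|b_1\|_V^2=t^2+\sum_{j>1}\|b_j\|_V^2$. By the Cauchy--Schwarz inequality,
\[
|\beta_1|\,\|b_1\|_V\ge\Big(1+\sum_{j>1}\beta_j^2\Big)^{1/2}\Big(t^2+\sum_{j>1}\|b_j\|_V^2\Big)^{1/2}
\ge t+\sum_{j>1}|\beta_j|\,\|b_j\|_V .
\]
Let $C_m$ be the source that received $\beta_1b_1$. The triangle inequality gives
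\[
\|a_m\|_V-\sum_{k\ne m}\|a_k\|_V\ge|\beta_1|\,\|b_1\|_V-\sum_{j>1}|\beta_j|\,\|b_j\|_V\ge t.\qedhere
\]
\end{proof}

The second lemma holds for every graph. Write $\Psi_w(a)=\sum_k\|a_k\|_\Sigma^2/w_k$.

\begin{lem}\label{lem:weights}
We have $L^2=\sup_{w\in W_-}\sup_a\Psi_w(a)$ and $U^2=\inf_{w\in W_+}\inf_a\Psi_w(a)$. If the covariance matrix of each source is nonsingular, then in both cases $J(w)$ is invertible and the inner extremum equals $\ell'J(w)^{-1}\ell$.
\end{lem}

\begin{proof}
The case $K=1$ is immediate, so let $K\ge2$. Fix $a$ and put $x_k=\|a_k\|_\Sigma$. The Cauchy--Schwarz inequality gives $\inf_{w\in W_+}\sum_kx_k^2/w_k=(\sum_kx_k)^2$, which proves the formula for $U^2$.

Next fix $m$, put $b=\sum_{k\ne m}x_k$, and consider $w\in W_-$ with $w_m=1+t$ for some $t>0$. By the identity just used, the supremum of $\Psi_w(a)$ over the other weights is
\begin{equation}\label{eq:scalar}
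\frac{x_m^2}{1+t}-\frac{b^2}{t}=(x_m-b)^2-\frac{(tx_m-(1+t)b)^2}{t(1+t)} .
\end{equation}
If $x_m>b$, its supremum over $t$ is $(x_m-b)^2$, as is seen by letting $t\downarrow b/(x_m-b)$. If $x_m\le b$, the left side is nonpositive and tends to zero as $t\to\infty$. This proves the formula for $L^2$.

Now assume nonsingularity, and let $e$ be a nonzero split of the zero vector. For $w\in W_+$, clearly $\Psi_w(e)>0$. For $w\in W_-$, the triangle inequality gives $x_m\le b$ for this split, and therefore $b>0$. The left side of \eqref{eq:scalar} is then negative, so $\Psi_w(e)<0$.

Note that $J_k\Sigma x=x$ whenever $x$ is supported on $C_k$. If $J(w)y=0$, then $e_k=w_kJ_ky$ defines a split of zero with $\Psi_w(e)=y'J(w)y=0$. Hence $J_ky=0$ for all $k$, so $y$ vanishes on every source and $y=0$. Thus $J(w)$ is invertible. With $y=J(w)^{-1}\ell$, the vectors $a_k^*=w_kJ_ky$ form a split of $\ell$. Every split of $\ell$ is $a^*+e$ for a split $e$ of zero, and
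\[
\Psi_w(a^*+e)=y'J(w)y+2y'\sum_ke_k+\Psi_w(e)=\ell'J(w)^{-1}\ell+\Psi_w(e).
\]
The signs of $\Psi_w(e)$ found above finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For any completion $\tilde\Sigma$, the seminorm $\|\cdot\|_{\tilde\Sigma}$ agrees with $\|\cdot\|_\Sigma$ on vectors supported on a clique. The triangle inequality therefore gives, for every graph,
\begin{equation}\label{eq:valid}
L\le\lo\le\hi\le U .
\end{equation}
Semidefinite programming duality gives
\begin{equation}\label{eq:dual}
\lo^2=\sup_{Y\in\mathcal Y,\ Y\prec\ell\ell'}\tr(Y\Sigma)
\qquad\text{and}\qquad
\hi^2=\inf_{Y\in\mathcal Y,\ Y\succ\ell\ell'}\tr(Y\Sigma).
\end{equation}
Indeed, with weak inequalities these are programs whose duals define $\lo^2$ and $\hi^2$. Suitable multiples of the identity are strictly feasible, so there is no duality gap \citep[Section 5.9]{BV}, and passing to strict inequalities does not change the values. The constraint sets in \eqref{eq:dual} are open in $\mathcal Y$, so we may further restrict to generic $Y$.

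Lemma \ref{lem:split}(i) with $V=\Sigma$ now gives $U\le\hi$. If $\lo>0$, Lemma \ref{lem:split}(ii) gives $L\ge\lo$, and if $\lo=0$ this is trivial. Formula \eqref{eq:weights} follows from Lemma \ref{lem:weights}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}\label{app:converse}

\begin{proof}
The first claim is \eqref{eq:valid}. For the others, we begin with the cycle whose edges are $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{4,1\}$.

\emph{Step 1: the lower bound on the four-cycle.} Let $\Sigma$ have unit diagonal and all other entries equal to $\delta\in(0,1)$. Let $\ell=(1,1,1,1)'$ and $x=(1,-1,1,-1)'$. Every completion satisfies $\ell'\tilde\Sigma\ell-x'\tilde\Sigma x=16\delta$, so $\lo\ge4\sqrt\delta$.

To bound $L$, it suffices by symmetry to take $C_m=\{1,2\}$ in \eqref{eq:LU}. Let $X_1,X_2$ be unit vectors with inner product $\delta$. Put $s=2\delta/(1+\delta)$, $t=1-s$, and
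\[
X_3=sX_2-tX_1,\qquad X_4=sX_1-tX_2 .
\]
Let $\Gamma$ be the Gram matrix of $X_1,\dots,X_4$. It equals $\Sigma$ on the block $\{1,2\}$. We have $\langle X_2,X_3\rangle=\langle X_1,X_4\rangle=s-t\delta=\delta$ and $\|X_3\|,\|X_4\|\le1$. Hence $\Gamma\preceq\Sigma$ on the blocks $\{2,3\}$ and $\{4,1\}$. The same holds on $\{3,4\}$, because the vectors $X_3+X_4=(s-t)(X_1+X_2)$ and $X_3-X_4=X_2-X_1$ are orthogonal and $|s-t|\le1$. For every split, therefore,
\[
\|a_m\|_\Sigma-\sum_{k\ne m}\|a_k\|_\Sigma
\le\|a_m\|_\Gamma-\sum_{k\ne m}\|a_k\|_\Gamma
\le\|\ell\|_\Gamma=2s\|X_1+X_2\|\le8\delta .
\]
Thus $L/\lo\le2\sqrt\delta$, which is below $\varepsilon$ for small $\delta$.

\emph{Step 2: the upper bound on the four-cycle.} Let $\Sigma$ be the Gram matrix of $(1,0)$, $(1,1)$, $(0,1)$ and $(1,-1)$. Both $\ell=(-1,1,-1,0)'$ and $x=(-1,0,1,1)'$ lie in its kernel. The matrix $\ell\ell'+xx'$ vanishes at $(1,3)$ and $(2,4)$. Hence $\ell'\tilde\Sigma\ell+x'\tilde\Sigma x=0$ for every completion, and $\hi=0$. All four known blocks are nonsingular, so $\|a_k\|_\Sigma$ is at least a fixed positive multiple of the Euclidean norm of $a_k$. It follows that $U>0$.

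\emph{Step 3: general graphs.} Label a chordless cycle of $\cG$ by $1,\dots,h$, where $h\ge4$, and define $Px=(x_1,x_2,x_3,x_4+\dots+x_h)'$. Mark the objects of either example above by a superscript $0$. Set $\Sigma=P'\Sigma^0P$, and let $\ell$ be $\ell^0$ padded with zeros.

A clique of $\cG$ meets the cycle in a subset of one of its edges. So $P$ maps a vector $a_k$ supported on a clique to one supported on an edge of the four-cycle, with $\|Pa_k\|_{\Sigma^0}=\|a_k\|_\Sigma$. Applying $P$ to a split and adding up the pieces assigned to each edge gives $L\le L^0$ and $U\ge U^0$.

In any completion, the difference between coordinates $j$ and $j+1$ has variance zero for $4\le j<h$. Hence $\tilde\Sigma_{14}=\tilde\Sigma_{1h}=\Sigma^0_{14}$, and the leading $4\times4$ block of $\tilde\Sigma$ is a completion for the four-cycle. Therefore $\lo\ge\lo^0$ and $\hi\le\hi^0$.

\emph{Step 4: positive definiteness.} Replace $\Sigma$ by $\Sigma+\eta I$ and let $\eta\downarrow0$. The completions stay bounded, and their limit points are completions of $\Sigma$. Thus $\liminf\lo(\Sigma+\eta I)\ge\lo(\Sigma)$ and $\limsup\hi(\Sigma+\eta I)\le\hi(\Sigma)$. Clearly $U(\Sigma+\eta I)\ge U(\Sigma)$. By Lemma \ref{lem:weights}, $L^2$ is a supremum of linear functions of $\Sigma$, so
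\[
L(\Sigma+\eta I)^2\le L(\Sigma)^2+\eta L(I)^2\le L(\Sigma)^2+\eta\,\ell'\ell .
\]
Both strict inequalities in the theorem therefore persist for small $\eta>0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:consistent}}\label{app:consistent}

\begin{proof}
Let $\check\Sigma$ equal $\hat\Sigma$ on $\cI$ and $\Sigma$ elsewhere. Then $\check\Sigma\overset{p}{\to}\Sigma$, so $\check\Sigma\succ0$ with probability approaching one. On that event, Theorem \ref{thm:main} identifies the sample analogues with the squared sharp bounds at $(\check\Sigma,\hat\ell)$. It remains to show that the sharp bounds are continuous at $(\Sigma,\ell)$.

Suppose that $V^*\succeq(1-\eta)V$ for some $\eta\in[0,1]$. If $\tilde V$ is a completion of $V$, then $V^*+(1-\eta)(\tilde V-V)$ is a completion of $V^*$. As $V\to\Sigma\succ0$, this applies to the pairs $(V,\Sigma)$ and $(\Sigma,V)$ with $\eta\to0$. The sets of completions are uniformly bounded, so they converge in the Hausdorff metric. Continuity follows.
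\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}\label{app:two}

The following lemma supplies positive semidefiniteness in both parts.

\begin{lem}\label{lem:psd}
Let $T$ be symmetric, and let $Tv=0$ for a vector $v$ with positive entries. If there is an index $m$ such that $T_{ij}\le T_{mj}$ whenever $i\ne j$, then $T\succeq0$.
\end{lem}

\begin{proof}
Suppose that $Tx=-sx$ with $s>0$ and $x\ne0$, and choose the sign of $x$ so that $x_m\ge0$. Since $x$ is orthogonal to $v$, it has a negative entry. Let $\alpha>0$ be the smallest number for which $u=x+\alpha v$ is nonnegative. Then $u_i=0$ for some $i$, and $x_i<0$. Consequently
\[
0<-sx_i=(Tu)_i=\sum_{j\ne i}T_{ij}u_j\le\sum_{j\ne i}T_{mj}u_j=(Tu)_m=-sx_m\le0,
\]
a contradiction.
\end{proof}

Let $\mathcal B$ be the set of symmetric matrices with unit diagonal that satisfy \eqref{eq:box}, whether or not they are positive semidefinite. Let $\Pi$ be the projection of $\mathbb R$ onto $[-\gamma,\rho]$, and put $N(T)=\sum_{i<j}z_iz_jT_{ij}^2$.

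\begin{proof}[Proof of part (i)]
The maximand in \eqref{eq:value} is $g(v)=\min_{T\in\mathcal B}(z'Tz-v'Tv)$. Every positive semidefinite $T\in\mathcal B$ has $z'Tz\ge g(v)$, so $\lo^2\ge g(v)$. For $\eta\in(0,1)$, define
\[
g_\eta(v)=\min_{T\in\mathcal B}\{z'Tz-v'Tv+\eta N(T)\}.
\]
Taking $T=I$ bounds both $g$ and $g_\eta$ by $z'z-v'v$. Both functions are continuous, so they attain their maxima on $\mathbb R_+^p$. With $t_j=v_j/z_j$, the unique minimizer in $g_\eta(v)$ has entries
\begin{equation}\label{eq:clip}
T_{ij}(v)=\Pi\big((t_it_j-1)/\eta\big),\qquad i\ne j .
\end{equation}
Because the minimizer is unique, $g_\eta$ is differentiable with gradient $-2T(v)v$ \citep{Danskin}. Let $v$ maximize $g_\eta$ on $\mathbb R_+^p$, and write $T=T(v)$. We claim that $Tv=0$ and $T\succeq0$.

First suppose that $v=0$. By \eqref{eq:clip}, the minimizer is constant near the origin, with all off-diagonal entries equal to $-\gamma$. Thus $g_\eta(s\mathbf 1)=g_\eta(0)-s^2\mathbf 1'T\mathbf 1$ for small $s>0$, which forces $\mathbf 1'T\mathbf 1\ge0$. The vector $\mathbf 1$ is an eigenvector of $T$, and the other eigenvalues equal $1+\gamma$. Hence $T\succeq0$.

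Now suppose that $v\ne0$. Optimality gives $(Tv)_j\ge0$ for all $j$, with equality if $v_j>0$. If $v_j=0$, then \eqref{eq:clip} gives $(Tv)_j=-\gamma\sum_iv_i<0$, which is impossible. So $v$ has positive entries and $Tv=0$. Choose $m$ to maximize $t_m$. By \eqref{eq:clip} and $T_{mm}=1$, we have $T_{ij}\le T_{mj}$ whenever $i\ne j$. Lemma \ref{lem:psd} proves the claim.

In both cases $T$ is an admissible correlation matrix, and
\[
\lo^2\le z'Tz=z'Tz-v'Tv\le g_\eta(v)\le g(v)+\eta\Big(\sum_jz_j\Big)^2 .
\]
Letting $\eta\downarrow0$ gives $\lo^2\le\max_{\mathbb R_+^p}g$.
\end{proof}

\begin{proof}[Proof of part (ii)]
For $T\in\mathcal B$, $y=Tz$, and any ordered partition, symmetry gives
\begin{equation}\label{eq:flow}
\sum_{i\in A}z_iy_i-\sum_{i\in B}z_iy_i
=\sum_{i\in A}\sum_{j\in A\cup M}z_iz_jT_{ij}-\sum_{i\in B}\sum_{j\in B\cup M}z_iz_jT_{ij}.
\end{equation}
The first double sum is at least the left side of \eqref{eq:EG}, with equality if its off-diagonal entries $T_{ij}$ all equal $-\gamma$. The second is at most the right side of \eqref{eq:EG}, with equality if its off-diagonal entries all equal $\rho$. If $\lo=0$, then some positive semidefinite $T\in\mathcal B$ has $z'Tz=0$, and hence $y=0$. So \eqref{eq:EG} is necessary.

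Conversely, assume \eqref{eq:EG}. For $\eta>0$, let $T$ minimize $\sum_jz_j(Tz)_j^2+\eta N(T)$ over $\mathcal B$, and put $y=Tz$. The derivative of the objective in the entry $T_{ij}=T_{ji}$ is $2z_iz_j(y_i+y_j+\eta T_{ij})$. Hence
\begin{equation}\label{eq:clip2}
T_{ij}=\Pi\big(-(y_i+y_j)/\eta\big),\qquad i\ne j .
\end{equation}
Suppose that $i<k$ and $y_i<y_k$. Then $T_{ij}\ge T_{kj}$ for $j\notin\{i,k\}$, so
\[
y_i-y_k=(1-T_{ik})(z_i-z_k)+\sum_{j\notin\{i,k\}}(T_{ij}-T_{kj})z_j\ge0,
\]
a contradiction. Therefore $y_1\ge\dots\ge y_p$, and \eqref{eq:clip2} gives $T_{ij}\le T_{pj}$ whenever $i\ne j$.

Let $\eta\downarrow0$ along a sequence on which the minimizers converge, and now write $T$ and $y$ for the limits. The two properties just shown pass to the limit. By \eqref{eq:clip2}, for $i\ne j$ we also have $T_{ij}=-\gamma$ if $y_i+y_j>0$, and $T_{ij}=\rho$ if $y_i+y_j<0$.

Suppose that $\alpha=\max_j|y_j|>0$. Let $A=\{j:y_j=\alpha\}$ and $B=\{j:y_j=-\alpha\}$, and let $M$ contain the remaining indices. This is an ordered partition, and both equality conditions stated after \eqref{eq:flow} hold. The left side of \eqref{eq:EG} therefore exceeds the right side by $\alpha(Z_A+Z_B)>0$, contrary to assumption. Hence $Tz=0$. Lemma \ref{lem:psd} with $v=z$ and $m=p$ gives $T\succeq0$, so $\lo=0$.
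\end{proof}

\subsection{Proof of Theorem \ref{thm:floor}}\label{app:floor}

In this proof we allow any $\gamma>0$. Call unit vectors $X_1,X_2,\dots$ \emph{$\gamma$-admissible} if their pairwise inner products are at least $-\gamma$. Then $\lo$ is the minimum of $\|\sum_jz_jX_j\|$ over such families. Zero weights do not affect the minimum, since they can be given new orthogonal unit vectors. We pad $z$ with zeros whenever fewer than $d$ weights are present.

We have $1/\gamma_i=1/\gamma-i$. It follows that $\gamma_i<1$ for $i\le d-2$ and that $\gamma_{d-1}\ge1$. It also follows that $c_i,H_i,F_i$ are the quantities $c_0,H_0,F_0$ of the problem with weights $(z_{i+1},z_{i+2},\dots)$ and parameter $\gamma_i$. Since $(d-i-1)\gamma_i<1$, the matrix of order $d-i$ with unit diagonal and other entries $-\gamma_i$ is positive definite, and $H_i^2$ is its quadratic form at $(z_{i+1},\dots,z_d)$. Finally, $H_{d-1}=z_d$, so $c_{d-1}\le z_d-R_d\le\gamma_{d-1}F_{d-1}$. Thus the index $r$ exists.

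We use two observations. First, every $\gamma$-admissible family has $\|\sum_{j\le d}z_jX_j\|\ge H_0$. By the triangle inequality,
\begin{equation}\label{eq:basic}
\Big\|\sum_jz_jX_j\Big\|\ge F_0 .
\end{equation}
This holds for all nonnegative weights, whether ordered or not.

Second, let $i\le d-2$, and let $(Y_j)_{j\ge i+2}$ be $\gamma_{i+1}$-admissible. Take a unit vector $X_{i+1}$ orthogonal to this family, and put $X_j=-\gamma_iX_{i+1}+(1-\gamma_i^2)^{1/2}Y_j$ for $j\ge i+2$. We call this operation \emph{lifting}. Since $\gamma_i^2-(1-\gamma_i^2)\gamma_{i+1}=-\gamma_i$, the new family is $\gamma_i$-admissible, and inner products equal to $-\gamma_{i+1}$ become $-\gamma_i$. Moreover,
\begin{equation}\label{eq:lift}
\Big\|\sum_{j\ge i+1}z_jX_j\Big\|^2=c_i^2+(1-\gamma_i^2)\Big\|\sum_{j\ge i+2}z_jY_j\Big\|^2 .
\end{equation}
The same calculation, for the weights up to index $d$ and with all inner products at their lower limit, gives
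\begin{equation}\label{eq:H}
H_i^2=(c_i+\gamma_iR_d)^2+(1-\gamma_i^2)H_{i+1}^2 .
\end{equation}

\begin{lem}\label{lem:stop}
Let the weights be nonnegative and nonincreasing. If $c_0\le\gamma F_0$, then some $\gamma$-admissible family attains equality in \eqref{eq:basic}.
\end{lem}

\begin{proof}
The claim is trivial for $z=0$. Otherwise $H_0>0$.

\emph{Case 1: $H_0\ge R_d$.} Take unit vectors $X_1,\dots,X_d$ with pairwise inner products $-\gamma$. Let $u=\sum_{j\le d}z_jX_j/H_0$, and set $X_j=-u$ for $j>d$. For $i\le d$,
\[
H_0\langle X_i,u\rangle=(1+\gamma)z_i-\gamma\sum_{j\le d}z_j\le c_0+\gamma R_d\le\gamma H_0 .
\]
So the family is admissible, and $\sum_jz_jX_j=F_0u$.

\emph{Case 2: $H_0\le R_d$.} Here $F_0=0$. Call a nonnegative vector \emph{balanced} if its nonincreasing rearrangement satisfies $c_0\le0$ and $H_0\le R_d$. We show that every balanced vector \emph{cancels}, meaning that $\sum_jz_jX_j=0$ for some admissible family. We use induction on the number of positive weights, for all $\gamma$ at once. The zero vector cancels, and a vector with one positive weight is not balanced. So let $z$ be balanced and ordered, with $z_2>0$.

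(a) If $H_0=R_d$, then $z$ cancels by Case 1.

(b) Suppose that $H_0<R_d$ and $c_0=0$. Then $d\ge2$, since $d=1$ would give $\gamma\ge1$ and $c_0=H_0-\gamma R_d<0$. By \eqref{eq:H}, $H_0^2-R_d^2=(1-\gamma^2)(H_1^2-R_d^2)$, so $H_1<R_d$. Also,
\[
c_1=(1+\gamma_1)(z_2-\gamma R_1)=(1+\gamma_1)(z_2-z_1)\le0 .
\]
Hence $(z_2,z_3,\dots)$ is balanced for $\gamma_1$, and it cancels by induction. By \eqref{eq:lift}, so does $z$.

(c) Suppose that $H_0<R_d$ and $c_0<0$. For $t\in[-z_1^2,z_2^2]$, let
\[
z(t)=\big((z_1^2+t)^{1/2},\ (z_2^2-t)^{1/2},\ z_3,\ \dots\big).
\]
The set of $t$ for which $z(t)$ is balanced is compact and contains a neighborhood of zero. Let $z^-$ and $z^+$ be the vectors at its smallest and largest elements. For each of them, either a weight has become zero or one of the two defining inequalities is an equality. So both cancel, by induction or by (a) or (b). Let $X^-$ and $X^+$ be corresponding families, placed in orthogonal spaces.

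There is $\alpha\in(0,1)$ with $z_j^2=\alpha(z_j^-)^2+(1-\alpha)(z_j^+)^2$ for all $j$. For $z_j>0$, put
\[
X_j=\big(\sqrt\alpha\,z_j^-X_j^-+\sqrt{1-\alpha}\,z_j^+X_j^+\big)/z_j .
\]
These are unit vectors with $\sum_jz_jX_j=0$. By the Cauchy--Schwarz inequality,
\[
z_iz_j\langle X_i,X_j\rangle\ge-\gamma\big(\alpha z_i^-z_j^-+(1-\alpha)z_i^+z_j^+\big)\ge-\gamma z_iz_j ,
\]
so the family is admissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:floor}]
Apply Lemma \ref{lem:stop} to $(z_{r+1},z_{r+2},\dots)$ and $\gamma_r$, and lift the resulting family $r$ times. Let $T^*$ be the Gram matrix of the $\gamma$-admissible family so obtained. By \eqref{eq:lift} and the identity $1-\gamma_i^2=(1+\gamma_i)/(1+\gamma_{i+1})$, the value $z'T^*z$ equals the right side of \eqref{eq:floor}. In addition,
\begin{equation}\label{eq:tight}
T^*_{ij}=-\gamma\qquad\text{whenever }i\ne j\text{ and }\min\{i,j\}\le r .
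\end{equation}
It remains to show that $T^*$ is optimal. For $r=0$ this is \eqref{eq:basic}, so let $r\ge1$.

Write $\kappa=\gamma_{r-1}<1$ and $e=c_{r-1}+\kappa R_d$. Minimality of $r$ gives $c_{r-1}>\kappa F_{r-1}$, that is, $c_{r-1}>0$ and $e>\kappa H_{r-1}$. Squaring and using \eqref{eq:H} yields $(1-\kappa^2)e^2>\kappa^2(1-\kappa^2)H_r^2$, so $e>\kappa H_r$. Therefore $c_{r-1}>\kappa F_r$, or equivalently
\[
z_r>\tau:=\kappa(R_r+F_r)\ge0 .
\]

Form $\bar z$ from $z$ by replacing $z_1,\dots,z_r$ with $\tau$, and mark the associated quantities with bars. Then $0\le\bar z_j\le z_j$ for all $j$. For $i<r$,
\[
\bar R_{i+1}=(r-i-1)\tau+R_r=\tau/\gamma_i-F_r,
\qquad\text{so that}\qquad \bar c_i=\gamma_iF_r .
\]
Applying \eqref{eq:lift} to the weights $\bar z$ gives $\bar z'T^*\bar z=F_r^2$. If $F_r>0$, then $\bar H_r=F_r+R_d$, and \eqref{eq:H} gives $\bar H_i=F_r+R_d$ for all $i\le r$. Hence $\bar F_0=F_r$. By \eqref{eq:basic}, every admissible correlation matrix $T$ thus satisfies $\bar z'T\bar z\ge F_r^2$, and this is trivially true if $F_r=0$. Finally,
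\[
z'Tz-z'T^*z=(\bar z'T\bar z-F_r^2)+\sum_{i\ne j}(T_{ij}-T^*_{ij})(z_iz_j-\bar z_i\bar z_j).
\]
The factors $z_iz_j-\bar z_i\bar z_j$ are nonnegative and vanish unless $\min\{i,j\}\le r$. In that case $T_{ij}\ge T^*_{ij}$ by \eqref{eq:tight}. The right side is therefore nonnegative, which proves \eqref{eq:floor}.

If $r\ge1$, then $c_0>0$ and $\lo>0$. Hence $\lo=0$ if and only if $r=0$ and $F_0=0$, that is, if and only if $c_0\le0$ and $H_0\le R_d$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:convex}}\label{app:convex}

\begin{proof}
The two expressions are valid lower and upper bounds by the triangle inequality, as in \eqref{eq:valid}. The function $\tr(YV)$ is bilinear, the constraint sets in \eqref{eq:dual} are convex, and $\mathcal K$ is compact and convex. So \eqref{eq:dual} and the minimax theorem \citep{Sion} give
\[
\lo^2=\sup_{Y\in\mathcal Y,\ Y\prec\ell\ell'}\ \min_{V\in\mathcal K}\tr(YV)
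\qquad\text{and}\qquad
\hi^2=\inf_{Y\in\mathcal Y,\ Y\succ\ell\ell'}\ \max_{V\in\mathcal K}\tr(YV).
\]
The inner extrema are continuous in $Y$, so we may restrict to generic $Y$. The split and the index $m$ in Lemma \ref{lem:split} do not depend on $V$. Part (i) of that lemma therefore shows that the stated upper bound is at most $\hi$. If $\lo>0$, part (ii) shows that the stated lower bound is at least $\lo$, and for $\lo=0$ there is nothing to prove.
\end{proof}

\end{document}
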